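\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\bR}{\bar{\mathcal R}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Admissibility of Batch Policy Optimization Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In batch bandits, optimistic, greedy and pessimistic index algorithms are all nearly minimax optimal. Xiao et al.\ (2021), who proved this, also argued from regret upper bounds that pessimism is preferable when sample counts are assigned to arms at random. We show how far this comparison can be taken for the exact regret, with Gaussian rewards and unequal counts. On average over the assignment, greedy beats every optimistic index algorithm on every nonconstant mean vector, and no algorithm dominates greedy. When the counts take two values, as in the original comparison, a pessimistic index algorithm is undominated if and only if there are at least three arms. The restriction to two values cannot be dropped: with three arms and three distinct counts, every pessimistic index algorithm is dominated. Finally, we consider means in $[0,1]$, at least three arms, and two counts of order $n$. On the minimax-hard instances, the fraction of regret that can be removed at no cost elsewhere is $\Theta(1)$ for optimism, $\Theta(n^{-1/2})$ for greedy, and $e^{-\Theta(\sqrt n)}$ for pessimism.
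\end{abstract}

\section{Introduction}

In \emph{batch policy optimization} with $k$ arms, a learner receives $n_i$ logged rewards from each arm $i$ and must then commit to one arm. A standard approach is to maximize the index $\hat\mu_i+\alpha/\sqrt{n_i}$, where $\hat\mu_i$ is the sample mean. The choice $\alpha<0$ is pessimistic (LCB), $\alpha=0$ is greedy, and $\alpha>0$ is optimistic (UCB).

\citet{xiao} showed that the usual criteria do not determine the sign of $\alpha$: all three choices are nearly minimax optimal, and no algorithm is instance optimal. One of their arguments for pessimism assumes instead that coverage is unrelated to reward. If a uniformly random set $S$ of arms of a given size is well sampled, their regret \emph{upper bound} for LCB is smaller than their bounds for UCB and greedy with probability at least $1-1/\binom{k}{|S|}$ (their Proposition~1). They examine the actual regret by simulation, and find that two arms behave differently from many.

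This paper studies the actual regret in that model, averaged over the assignment and with no prior on the values of the means. An algorithm is \emph{admissible} if no other algorithm is at least as good on every mean vector and better on one. We make three contributions.

\emph{First}, we give two improvements that hold on every nonconstant mean vector and for all unequal counts. Greedy is strictly better than every optimistic index algorithm. If the means lie in $[0,1]$, maximizing $n_i\hat\mu_i/(n_i+1/3)$ is in turn strictly better than greedy.

\emph{Second}, we prove lower bounds against all algorithms, together with a construction that shows where they end. For unequal counts and unrestricted means, the admissible values of $\alpha$ are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Arms & Distinct counts & Admissible $\alpha$\\
\midrule
$k=2$ & two & exactly $\alpha=0$\\
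$k\ge3$ & two & exactly $\alpha\le0$\\
$k=3$ & three & exactly $\alpha=0$\\
$k\ge4$ & three or more & $\alpha=0$ and no $\alpha>0$; the case $\alpha<0$ is open\\
\bottomrule
\end{tabular}
\end{center}
The first two rows settle the two-count model, which \citet{xiao} use in all their experiments. There, pessimism cannot be shown to dominate greedy, but from three arms on, nothing dominates pessimism.

\emph{Third}, for two counts and means in $[0,1]$, we bound from both sides how much an index algorithm can be improved on one instance without being harmed on another. The answer is constant, polynomially small or exponentially small in $\sqrt n$, according to the sign of $\alpha$.

Section~\ref{sec:setup} fixes notation, and Sections~\ref{sec:dom} to~\ref{sec:room} state the three contributions. Section~\ref{sec:related} reviews related work and Section~\ref{sec:conc} concludes. Full proofs are in the appendix.

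\section{Problem setup}\label{sec:setup}

Arm $i\in[k]$ has reward distribution $\cN(\mu_i,1)$ and is observed $n_i\ge1$ times. The sample means $\hat\mu_i\sim\cN(\mu_i,1/n_i)$ are independent and sufficient. We therefore take an algorithm $\cA$ to be a possibly randomized map from $\hat\mu$ to $[k]$, which may depend on the counts. Its regret is $\cR(\cA,\mu)=\max_i\mu_i-\EE_\mu[\mu_\cA]$. The confidence-adjusted index algorithms are
\[
\cI_\alpha=\argmax_{i\in[k]}\ \hat\mu_i+\frac{\alpha}{\sqrt{n_i}},\qquad\alpha\in\RR .
\]
They coincide when all counts are equal, so \emph{we assume throughout that the counts are not all equal}. Matching means to counts uniformly at random gives the \emph{averaged regret}
\[
\bR(\cA,\mu)=\frac1{k!}\sum_{\pi}\cR(\cA,\mu\circ\pi),
\]
where $\pi$ runs over the permutations of $[k]$, which we call \emph{assignments}.

\begin{definition}[Admissibility]
Algorithm $\cA$ dominates $\cA'$ if $\bR(\cA,\mu)\le\bR(\cA',\mu)$ for all $\mu\in\RR^k$, with strict inequality for some $\mu$. An algorithm is admissible if no algorithm dominates it.
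\end{definition}

A dominating algorithm is thus one whose Bayesian regret is no larger under any exchangeable prior, and smaller under some. We write $e_i$ for the standard basis vectors. A mean vector whose coordinates are all equal except one is a \emph{spike}. Spikes are the hard instances in the minimax lower bound of \citet{xiao}.

\begin{remark}
Without averaging, admissibility separates nothing. Every $\cI_\alpha$ is the unique Bayes algorithm for the independent priors $\mu_i\sim\cN(\alpha/\sqrt{n_i},1/n_i)$.
\end{remark}

\begin{remark}
The probability bound quoted in the introduction does not carry over to the actual regret. Take two counts and $\mu=e_1$. Lowering $\alpha$ strictly helps if the best arm is in $S$, and strictly hurts otherwise. So LCB beats UCB on exactly a fraction $|S|/k$ of the assignments. By continuity, the same holds for distinct means close to $e_1$.
\end{remark}

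\section{Dominance Analysis}\label{sec:dom}

We begin by ruling out optimism.

\begin{theorem}\label{thm:opt}
Let $\mu\in\RR^k$ be nonconstant. Then $\partial_\alpha\bR(\cI_\alpha,\mu)>0$ for all $\alpha>0$. If $k\ge3$, this also holds at $\alpha=0$. If $k=2$, then $\bR(\cI_\alpha,\mu)$ is an even function of $\alpha$.
\end{theorem}

Hence greedy dominates every optimistic index algorithm, and with two arms it also dominates every pessimistic one. To see what a third arm changes, note that a small change in $\alpha$ matters only when two indices tie for first place. Two indices tend to tie near the mean of the better-sampled arm. The tie is therefore more likely to be above the remaining indices when the better-sampled arm is the better arm.

With bounded means, a mild preference for well-sampled arms improves on greedy everywhere. Define the shrinkage algorithm
\[
\cB_\theta=\argmax_{i\in[k]}\ \frac{n_i\hat\mu_i}{n_i+\theta}.
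\]

\begin{theorem}\label{thm:shrink}
For all $k\ge2$, all $\theta\in(0,1/3]$ and every nonconstant $\mu\in[0,1]^k$, we have $\bR(\cB_\theta,\mu)<\bR(\cI_0,\mu)$.
\end{theorem}

\section{Admissibility Analysis}\label{sec:adm}

\subsection{Lower Bound for Greedy}

By Theorem~\ref{thm:opt}, a little pessimism helps on each nonconstant mean vector once $k\ge3$. By analogy with \citet{stein}, one might expect some data-dependent pessimism to dominate greedy on $\RR^k$ when $k$ is large. This never happens.

\begin{theorem}\label{thm:greedy}
Greedy is admissible for every $k\ge2$ and all counts.
\end{theorem}

The proof uses the method of \citet{blyth}. Flattening a prior at the same rate in all directions is not enough for large $k$. We instead give the order statistics of $\mu$ different scales, each the square of the one below it.

\subsection{Lower Bound for Pessimism}\label{sec:two}

Suppose that the arms in a nonempty proper subset $S\subset[k]$ have count $n$ and the others have count $n/r$, where $r>1$.

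\begin{theorem}\label{thm:two}
Let $k\ge3$ and $\alpha\le0$. Suppose that $\bR(\cA,\mu)\le\bR(\cI_\alpha,\mu)$ for all the spikes $\mu=\frac12\one\pm r^jn^{-1/2}e_1$, $j\in\mathbb Z$. Then $\cA=\cI_\alpha$ almost surely. In particular, $\cI_\alpha$ is admissible.
\end{theorem}

This follows from an inequality that limits the total gain of any algorithm. To state it we pass to \emph{standard units}. Let $X=\sqrt n(\hat\mu-\frac12\one)$, write $h$ for its mean and $\PP_h$ for its law, and multiply regrets by $\sqrt n$. Then $X_i$ has variance $1$ on $S$ and $r$ elsewhere, and $\cI=\cI_\alpha$ maximizes
\[
Y_i=X_i-t\,\mathbb I\{i\notin S\},\qquad t=-\alpha(\sqrt r-1).
\]
Define the weights
\[
\omega(a)=\exp\Big(\frac{a^2}{2(r+1)}-\frac{ta}{r-1}\Big),\qquad
\psi(\xi)=\exp\Big(-\frac{r\xi^2}{2(r+1)}-\frac{t\xi}{r-1}\Big).
\]
The gain of $\cA$ on a spike, and its disagreement with $\cI$, are measured by
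\[
G(a)=\bR(\cI,ae_1)-\bR(\cA,ae_1),\qquad D(\xi)=\psi(\xi)\,\EE_0\big|e^{\xi Y_\cI}-e^{\xi Y_\cA}\big|.
\]

\begin{lemma}\label{lem:ladder}
Let $k\ge3$ and $t\ge0$. There is $C=C(k,r,t)$ such that for every algorithm $\cA$ and every $b\ge1$,
\begin{equation}\label{eq:ladder}
\sum_{a\in\{\pm br^{-j}\,:\,j=0,1,\dots\}}\Big(\frac{k\,\omega(a)}{|a|}\,G(a)+D(a/r)\Big)\le\frac Cb\,e^{-tb/(r-1)} .
\end{equation}
\end{lemma}

The idea is that a spike $\xi$ on a well-sampled arm and a spike $r\xi$ on a poorly sampled arm both have likelihood ratio proportional to $e^{\xi Y_i}$. The index algorithm is Bayes for a mixture of the two. Averaging over assignments links consecutive mixtures, and the sum telescopes to two boundary terms. The term at $+b$ is small because $\alpha\le0$. The term at $-b$ is small because a very bad arm must beat at least two others in order to be selected.

\subsection{Three Distinct Counts}

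Theorem~\ref{thm:two} does not extend to arbitrary counts.

\begin{theorem}\label{thm:three}
Let $k=3$, let the three counts be distinct, and let $\alpha<0$. There is an algorithm $\cA$ with $\bR(\cA,\mu)<\bR(\cI_\alpha,\mu)$ for every nonconstant $\mu\in\RR^3$.
\end{theorem}

The obstruction is the shape of the penalty. Roughly, an exchangeable prior can justify a difference $t$ between the penalties of two arms only if it decays at the exponential rate $2t/|n_i^{-1}-n_j^{-1}|$. For a penalty proportional to $1/\sqrt{n_i}$, different pairs of arms demand different rates. The proof turns this into a separation argument, so the dominating algorithm is not explicit.

\section{A Characterization of the Room for Improvement}\label{sec:room}

\citet{xiao} take the means in $[0,1]$, where Theorem~\ref{thm:shrink} shows that some improvement is free. We measure it by
\[
\Gamma(\alpha,\mu)=\sup\Big\{1-\frac{\bR(\cA,\mu)}{\bR(\cI_\alpha,\mu)}\ :\ \bR(\cA,\mu')\le\bR(\cI_\alpha,\mu')\text{ for all }\mu'\in[0,1]^k\Big\}.
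\]
Here $\cA$ may be tailored to $\mu$.

\begin{theorem}\label{thm:room}
In the model of Section~\ref{sec:two}, fix $k\ge3$, $S$, $r$, $\alpha$ and $h=ae_1$ with $a\ne0$. Let $\mu_n=\frac12\one+h/\sqrt n$. As $n\to\infty$,
\[
\Gamma(\alpha,\mu_n)=
\begin{cases}
\Theta(1)&\text{if }\alpha>0,\\
\Theta(n^{-1/2})&\text{if }\alpha=0,\\
e^{-\Theta(\sqrt n)}&\text{if }\alpha<0.
\end{cases}
\]
The same bounds hold for every fixed nonconstant $h\in\RR^k$, except that the upper bound for $\alpha=0$ becomes $O(n^{-1/8})$.
\end{theorem}

The first rate is attained by greedy and the second by $\cB_{1/3}$. On spikes, the improvement in Theorem~\ref{thm:shrink} is therefore the largest possible up to a constant factor.

\section{Related work}\label{sec:related}

The closest work is \citet{xiao}, from which we take the index family and the random assignment. They also justify pessimism by a weighted-minimax criterion. Other justifications bound the regret in terms of the coverage of the optimal action \citep{jin,rashidinejad,li,chernozhukov}, and \citet{di} recently determined the minimax rate under any non-uniform logging policy. Such guarantees hold up to constant or logarithmic factors. They do not decide whether an algorithm can be improved on all instances at once.

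Selecting the largest Gaussian mean is a classical problem. With equal counts, greedy is uniformly best among permutation-invariant rules \citep{bahadur,eaton}. Our proofs use the exchange of two means that underlies those results. With unequal counts and $k\ge3$, \citet{gupta} showed that greedy is not minimax for the probability of error, and proposed Bayesian alternatives. Shrinking estimates before selecting is also recommended on Bayesian grounds by \citet{smith}. What Theorem~\ref{thm:shrink} adds is one fixed shrinkage that works for all exchangeable priors on $[0,1]^k$.

Risk averaged over permutations comes from compound decision theory \citep{robbins,weinstein}. \citet{coey} bound the regret of empirical Bayes selection when means and noise levels are independent, and leave admissibility outside their scope. The proof of Theorem~\ref{thm:greedy} combines the method of \citet{blyth} with the representation of posterior means used by \citet{brown}. The separation step in Theorem~\ref{thm:three} is the one familiar from complete class theorems. We know of no earlier admissibility result for the averaged regret with unequal counts.

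\section{Conclusion}\label{sec:conc}

When counts are assigned at random, the exact regret separates index algorithms that the minimax rate does not. Optimism is always dominated and greedy never is. Pessimism is admissible with two counts and at least three arms, and even with bounded means it can then be improved only by an exponentially small amount on hard instances. A third count can destroy its admissibility. We leave open the status of pessimism for $k\ge4$ with three or more distinct counts, the exact order of $\Gamma(0,\mu_n)$ away from spikes, and non-Gaussian rewards.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

Let $v_i=\sigma_i^2=1/n_i$. We write $\varphi_v$ for the $\cN(0,v)$ density, $Z$ for a standard Gaussian, and $\Phi$ for its distribution function. The positive constants $c,C$ may change from line to line.

For a pair of arms $(i,j)$ with $n_i>n_j$, write their means as $z+\Delta/2$ and $z-\Delta/2$, and put
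\[
s^2=v_i+v_j,\qquad\tau^2=\frac{v_iv_j}{s^2},\qquad\kappa=\frac{v_j-v_i}{2s^2}\in(0,\tfrac12).
\]
The difference $\hat\mu_i-\hat\mu_j\sim\cN(\Delta,s^2)$ is independent of the \emph{pooled mean}
\[
\frac{n_i\hat\mu_i+n_j\hat\mu_j}{n_i+n_j}\sim\cN(z+\kappa\Delta,\tau^2).
\]
By \emph{pairing} we mean grouping each assignment with the one in which $i$ and $j$ exchange means. This replaces $\Delta$ by $-\Delta$ and fixes $z$ and all other means.

\section{Proof of Dominance Results}

Both proofs differentiate along a family of indices $Y_l$ that are increasing affine functions of $\hat\mu_l$ and smooth in a parameter $\theta$. Let $f_l$ and $F_l$ be the density and distribution function of $Y_l$, and let $u_l(y)$ be the value of $\partial_\theta Y_l$ when $Y_l=y$. Then $\partial_\theta F_l=-u_lf_l$ and $\partial_\theta f_l=-(u_lf_l)'$. Arm $i$ is selected with probability $\int f_i\prod_{l\ne i}F_l$. Integration by parts shows that the derivative of this probability is
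\[
\sum_{j\ne i}\int(u_i-u_j)f_if_jW_{ij},\qquad W_{ij}=\prod_{l\ne i,j}F_l .
\]
Gaussian tails justify both operations. In our two families, $u_i=u_j$ whenever $n_i=n_j$. Pairing therefore gives
\begin{equation}\label{eq:deriv}
\partial_\theta\bR=\frac1{2\,k!}\sum_\pi\sum_{(i,j):\,n_i>n_j}\Delta\,\big[J(\Delta)-J(-\Delta)\big],\qquad J(\Delta)=\int(u_j-u_i)f_if_jW_{ij},
\end{equation}
where $z$ and the other means are held fixed in $J$. Each summand is even in $\Delta$, so it suffices to find its sign for $\Delta>0$. If $\mu$ is nonconstant, some summand has $\Delta\ne0$. The function $W_{ij}$ is strictly increasing if $k\ge3$, and equals $1$ if $k=2$.

\subsection{Proof of Theorem~\ref{thm:opt}}

Take $\theta=\alpha$, so that $u_j-u_i=d:=\sigma_j-\sigma_i>0$. Multiplying the two Gaussian densities gives
\[
J(\Delta)=d\,\varphi_{s^2}(\Delta-\alpha d)\;\EE\,W_{ij}(z'+\kappa\Delta+\tau Z),
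\]
where $z'$ does not depend on $\Delta$. Let $\Delta>0$ and $\alpha\ge0$. Replacing $\Delta$ by $-\Delta$ increases neither of the last two factors. It strictly decreases the first if $\alpha>0$, and the second if $k\ge3$. This proves the two sign claims. If $k=2$, then $J(\Delta)-J(-\Delta)$ is odd in $\alpha$, so $\bR$ is even. \qed

\subsection{Proof of Theorem~\ref{thm:shrink}}

Since $\cB_0=\cI_0$, it suffices to show that \eqref{eq:deriv} is negative for $\theta\in[0,1/3]$. Here $u_j-u_i=-\gamma y$ with $\gamma=(n_j+\theta)^{-1}-(n_i+\theta)^{-1}>0$. Up to a factor free of $y$ and $\mu_l$,
\[
f_l(y)=\exp\Big(-\frac{(n_l+\theta)^2}{2n_l}y^2+(n_l+\theta)\mu_ly-\frac{n_l\mu_l^2}2\Big).
\]
Hence $f_if_j=K\,p(y)\,e^{\beta(y-z)}$, where $\beta=(n_i-n_j)\Delta/2$, the factor $K>0$ is even in $\Delta$ and free of $y$, and
\[
p(y)=\exp\Big(-\tfrac12(n_i+n_j+4\theta+\theta^2s^2)y^2+(n_i+n_j+2\theta)zy\Big).
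\]
It follows that
\[
J(-\Delta)-J(\Delta)=2\gamma K\int y\,p(y)\,W_{ij}(y)\sinh(\beta(y-z))\,dy .
\]
Let $\Delta>0$. As $z\in[0,1]$, the integrand is positive outside $[0,2z]$. For $0<x<z$, the bound $2\theta+\theta^2s^2\le8/9$ gives
\[
\frac{p(z-x)}{p(z+x)}=e^{2zx(2\theta+\theta^2s^2)}\le e^{2x/z}\le\frac{z+x}{z-x}.
\]
Since $W_{ij}$ is nondecreasing, the values of the integrand at $z+x$ and $z-x$ have a nonnegative sum. So the integral is positive. \qed

\section{Proof of Admissibility Results}

\subsection{Proof of Theorem~\ref{thm:greedy}}

Write $x_{(1)}\ge\dots\ge x_{(k)}$ for the order statistics of $x$, and $\|\cdot\|$ for the supremum norm. For $\epsilon\in(0,1/k]$, let $\epsilon_l=\epsilon^{2^{k-l}}$ for $2\le l\le k$, let $\epsilon_1=\epsilon_2$, and define
\[
g(\mu)=\exp\Big(-\sum_{l=1}^k\epsilon_l|\mu_{(l)}|\Big).
\]
We show that every algorithm satisfies
\begin{equation}\label{eq:blyth}
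\int\big[\bR(\cI_0,\mu)-\bR(\cA,\mu)\big]g(\mu)\,d\mu\le C\epsilon,
\end{equation}
where constants in this proof do not depend on $\epsilon$. This suffices. As $\epsilon\to0$ we have $g\to1$ pointwise. If the bracket is nonnegative, Fatou's lemma makes it zero almost everywhere, and continuity makes it zero everywhere.

\emph{Step 1: posterior means.} The function $\log g$ is $1$-Lipschitz for $\|\cdot\|$. Almost everywhere, $|\partial_ig(\mu)|=\epsilon_lg(\mu)$, where $l$ is the rank of $\mu_i$. Let $\zeta\sim\cN(0,\mathrm{diag}(v_i))$. Under the unnormalized prior $g$, the sample means have density $m(x)=\EE g(x+\zeta)$, and $cg\le m\le Cg$. By Gaussian integration by parts, the posterior mean of $\mu_i$ is $x_i+\beta_i(x)$, where
\[
\beta_i(x)=v_i\,\EE[\partial_ig(x+\zeta)]/m(x),\qquad|\beta_i|\le1 .
\]
Put $d_l=x_{(1)}-x_{(l)}$, and suppose $x_i\ge x_{(1)}-2$. If coordinate $i$ has rank $l$ in $x+\zeta$, then $d_l\le2+2\|\zeta\|$. The indicator of this event is thus at most $e^{2+2\|\zeta\|-d_l}$. Together with $g(x+\zeta)\le g(x)e^{\|\zeta\|}$, this gives
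\begin{equation}\label{eq:beta}
|\beta_i(x)|\le C\max_{l\in[k]}\epsilon_le^{-d_l}.
\end{equation}

\emph{Step 2: the advantage of the Bayes algorithm.} Since $g$ is symmetric, we may replace $\bR$ by $\cR$ in \eqref{eq:blyth}. Its left side is then at most $\int mV$, where
\[
V(x)=\max_j\,(x_j+\beta_j(x))-\big(x_{(1)}+\beta_{\cI_0(x)}(x)\big).
\]
If $V(x)>0$, the maximizer $j$ differs from $\cI_0(x)$ and has $x_j\ge x_{(1)}-2$. Then \eqref{eq:beta} applies to both arms. Also $d_2\le2$, so the term $l=1$ is at most a constant times the term $l=2$. Hence
\[
V(x)\le\Big(C\max_{l\ge2}\epsilon_le^{-d_l}-d_2\Big)_+\le C\sum_{l=2}^k\epsilon_le^{-d_l}\,\mathbb I\{d_2\le C\epsilon_l\}.
\]

\emph{Step 3: integration.} For the $l$th term, use $m(x)\le C\prod_{j\ge l}e^{-\epsilon_j|x_{(j)}|}$. On each ordering of the coordinates, change variables to $(d_2,\dots,d_l,x_{(l)},\dots,x_{(k)})$, which has unit Jacobian. The integral of $e^{-d_l}$ over $0\le d_2\le\dots\le d_l$ with $d_2\le C\epsilon_l$ is at most $C\epsilon_l$. The other variables contribute at most $\prod_{j\ge l}2/\epsilon_j$. So the $l$th term contributes at most $C\epsilon_l/\prod_{j>l}\epsilon_j=C\epsilon$, which proves \eqref{eq:blyth}. \qed

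\subsection{Proof of Lemma~\ref{lem:ladder} and Theorem~\ref{thm:two}}

We work in standard units. Let $p_i(a)=\PP_{ae_i}(\cA=i)-\PP_{ae_i}(\cI=i)$ and
\[
U(a)=\omega(a)\sum_{i\in S}p_i(a),\qquad V(a)=\omega(a)\sum_{i\notin S}p_i(a).
\]
Since $G(a)=\frac ak\sum_ip_i(a)$, we have
\begin{equation}\label{eq:UV1}
U(a)+V(a)=k\,\omega(a)G(a)/a .
\end{equation}

\emph{Step 1: matching likelihood ratios.} For $i\in S$ we have $d\PP_{\xi e_i}/d\PP_0=e^{\xi Y_i-\xi^2/2}$. For $i\notin S$ we have $d\PP_{r\xi e_i}/d\PP_0=e^{\xi Y_i+t\xi-r\xi^2/2}$. The weights satisfy
\[
\omega(\xi)e^{-\xi^2/2}=\omega(r\xi)e^{t\xi-r\xi^2/2}=\psi(\xi).
\]
Since $Y_\cA\le Y_\cI$, it follows that
\begin{equation}\label{eq:UV2}
U(\xi)+V(r\xi)=\psi(\xi)\,\EE_0\big[e^{\xi Y_\cA}-e^{\xi Y_\cI}\big]=-\sgn(\xi)D(\xi).
\end{equation}

\emph{Step 2: telescoping.} Subtracting \eqref{eq:UV2} at $\xi=a/r$ from \eqref{eq:UV1} gives
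\[
\sgn(a)\big[U(a)-U(a/r)\big]=\frac{k\,\omega(a)}{|a|}G(a)+D(a/r).
\]
The functions $p_i$ are smooth and $\sum_ip_i(0)=0$. So both terms on the right are $O(|a|)$ near zero, and the series in \eqref{eq:ladder} converges absolutely. As $U$ is continuous at zero, its sum is $U(b)-U(-b)$.

\emph{Step 3: boundary terms.} Let $i\in S$. Under $\PP_{be_i}$, each $Y_i-Y_l$ with $l\neq i$ has mean at least $b$, because $t\ge0$, and variance at most $r+1$. Thus
\[
p_i(b)\le\PP_{be_i}(\cI\ne i)\le k\,\frac{\sqrt{r+1}}b\,e^{-b^2/(2r+2)},
\qquad\text{so}\qquad U(b)\le\frac Cb\,e^{-tb/(r-1)}.
\]
Since $k\ge3$, we can pick two other arms $l,l'$. If $\cI=i$, then $Y_i-(Y_l+Y_{l'})/2\ge0$. Under $\PP_{-be_i}$, this variable has mean at most $t-b$ and variance at most $1+r/2$. Using $-p_i(-b)\le\PP_{-be_i}(\cI=i)$, we get
\[
-U(-b)\le k\exp\Big(\frac{b^2}{2r+2}+\frac{tb}{r-1}-\frac{(b-t)_+^2}{r+2}\Big)\le Ce^{-cb^2}.
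\]
This proves the lemma.

For the theorem, take $b=r^j$ with $j\ge1$. All terms in \eqref{eq:ladder} are nonnegative by hypothesis, and one of them is $D(1)$. Letting $j\to\infty$ gives $D(1)=0$. Ties have probability zero, so $\cA=\cI$ almost surely under $\PP_0$, and hence under every $\PP_h$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

Label the arms so that $v_1>v_2>v_3$, and let $Y_i=\hat\mu_i+\alpha\sigma_i$. All algorithms below depend only on differences of sample means, so we take $\mu$ in the plane $E=\{\mu:\sum_i\mu_i=0\}$, with Euclidean norm $|\mu|$. The \emph{gain} of $\cA$ is the function $\bR(\cI_\alpha,\cdot)-\bR(\cA,\cdot)$. Since we may randomize between algorithms, it suffices to find a finite nonnegative combination of gains that is positive on $E\setminus\{0\}$.

\emph{Step 1: modifications of $\cI_\alpha$.} For $j\in\{2,3\}$, let $l$ be the arm other than $1$ and $j$. Let $s_j,\tau_j,\kappa_j$ be the constants of the pair $(j,1)$, and set $t_j=|\alpha|(\sigma_1-\sigma_j)$ and $\rho_j^2=\tau_j^2+v_l$. For a given assignment, put $\Delta=\mu_j-\mu_1$ and measure the midpoint from the third mean: $z=(\mu_1+\mu_j)/2-\mu_l$. The six assignments give the same six values of $(z,\Delta)$ for both $j$.

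Let $T_j=Y_1-Y_j$, and let $M_j$ be the pooled mean of arms $1$ and $j$ minus $\hat\mu_l$. The density of $(T_j,M_j)$ is
\[
q_j(x,y)=\varphi_{s_j^2}(x+t_j+\Delta)\,\varphi_{\rho_j^2}(y-z-\kappa_j\Delta).
\]
For large $u>0$, arms $1$ and $j$ have the two largest indices on $\{|T_j|\le t_j,\ M_j\ge u\}$. Let $\Omega_j=[-t_j,t_j]\times[u,u+1]$. Consider three kinds of modification.
\begin{itemize}
\item[(P)] Output $1$ instead of $2$ when $-t_2/2<T_2<0$ and $M_2\ge u$.
\item[(Q)] Output $2$ instead of $1$ when $(T_2,M_2)$ lies in a fixed disc, independent of $u$, on which $\cI_\alpha=1$.
\item[(T)] Output the other arm of $\{1,j\}$ when $(T_j,M_j)$ lies in a given rectangle in $\Omega_j$ on one side of the line $x=0$.
\end{itemize}
The gain of (T) is the integral over the rectangle of $\sgn(x)G_{j,x,y}$, where $G_{j,x,y}=\frac16\sum_\pi\Delta\,q_j(x,y)$. Let $G_0=G_P+G_Q$ be the sum of the other two gains.

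\emph{Step 2: behavior at infinity.} Let $a$ be the gap between the two largest means, and $b$ the gap between the two smallest. We claim that $u$ can be chosen so that, as $|\mu|\to\infty$,
\begin{equation}\label{eq:infty}
G_0>0,\qquad G_0\ge c\,e^{-a^2/2s_2^2}\ \text{ if }a\ge1,\qquad|\mu|^2\sup_{\Omega_j}q_j=o(G_0),
\end{equation}
the last statement holding for both $j$ and every assignment.

We drop the subscript $2$ on $s,t,\kappa,\rho$ in this step. By pairing, $6G_P$ is a sum of three terms, one for each choice of the mean of arm $3$. Each has the form
\begin{equation}\label{eq:GP}
\Delta\big[N(-\Delta)H(z-\kappa\Delta)-N(\Delta)H(z+\kappa\Delta)\big],\qquad\Delta\ge0,
\end{equation}
with $N(\Delta)=\int_{t/2}^t\varphi_{s^2}(x+\Delta)\,dx$ and $H(x)=\Phi((x-u)/\rho)$. We have $N(\Delta)\le e^{-t\Delta/s^2}N(-\Delta)$. Also $H\to1$ and $(\log H)'\to0$ at $+\infty$. So there is $x_0$ such that, whenever $z-\kappa\Delta\ge x_0$, the term \eqref{eq:GP} is at least
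\begin{equation}\label{eq:good}
\tfrac12\Delta N(-\Delta)\big(1-e^{-t\Delta/2s^2}\big)\ge0 .
\end{equation}
When arm $3$ has the smallest mean, $\Delta=a$ and $z-\kappa\Delta=b+(\frac12-\kappa)a$. So \eqref{eq:good} applies to this term for large $|\mu|$.

\emph{Case $a\ge1$.} Put $w_0=e^{-a^2/2s^2}$. The term just discussed is at least $cw_0$.

If arm $3$ has the middle mean, then $\Delta=a+b$ and $z-\kappa\Delta=(\frac12-\kappa)(a+b)-b$. Either \eqref{eq:good} applies, or $b\ge c|\mu|$. In the latter case the negative part of \eqref{eq:GP} is at most $C\Delta e^{-\Delta^2/2s^2}=o(w_0)$.

If arm $3$ has the largest mean, then $\Delta=b$ and $z+\kappa\Delta\le-a$. The negative part is at most $Cb\,e^{-b^2/2s^2-a^2/2\rho^2}$. This is $o(w_0)$ because $\rho^2<v_2+v_3<s^2$.

Finally, fix any assignment and consider the two arms with the largest means. The difference of their sample means has mean $a$ and variance at most $s^2$. Their pooled mean minus the third sample mean is independent of it and has mean at least $c|\mu|$. These two variables are an invertible affine image of $(T_j,M_j)$. So $q_j\le Cw_0e^{-c|\mu|^2}$ on any bounded set. In particular $G_Q=o(w_0)$, and \eqref{eq:infty} follows.

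\emph{Case $a<1$.} Now $b\to\infty$. Let $B_i=n_i\big(1-n_i/(n_1+n_2+n_3)\big)$. Then $B_j-B_1$ is a positive multiple of $n_j-n_1$, so $B_1<B_2,B_3$. If arm $i$ has the smallest mean, then $q_j=\exp(-B_ib^2/2+O(b))$ on any bounded set. The assignments with $i=1$ therefore dominate $G_Q$, and they contribute positively. So $G_Q\ge\exp(-B_1b^2/2-C_0b)$ for large $b$, with $C_0$ independent of $u$.

If $i\in\{1,j\}$, then $|\Delta|=b+O(1)$ and $z+\kappa_j\Delta=-pb+O(1)$, where $p=\frac12\mp\kappa_j>0$ and $s_j^{-2}+p^2\rho_j^{-2}=B_i$. Hence, for large $b$, both $\sup_{\Omega_j}q_j$ and $\PP(|T_j|\le t_j,M_j\ge u)$ are at most
\[
\exp\big(-B_1b^2/2-(cu-C)b\big),
\]
with $c,C$ independent of $u$. Fix $u$ with $cu-C>C_0$. If $i=l$, then $|\mu|^2\sup_{\Omega_j}q_j=o(G_Q)$ because $B_l>B_1$. The one remaining term of $G_P$, with $i=3$, is nonnegative by \eqref{eq:good}. So $G_0\ge G_Q/2$ for large $b$, and \eqref{eq:infty} holds.

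\emph{Step 3: separation.} Every gain, and every $G_{j,x,y}$, is a smooth symmetric function on $E$ that vanishes at $0$. Such a function is a multiple of $|\mu|^2$ up to $O(|\mu|^3)$. Choose a continuous $w$, positive on $E\setminus\{0\}$, that equals $|\mu|^2$ near $0$ and $G_0$ near infinity. By \eqref{eq:infty}, the ratios of $G_0$ and of the gains (T) to $w$ extend continuously to the compact space $\hat E=E\cup\{\infty\}$. At $\infty$ they equal $1$ and $0$, respectively.

Suppose that no finite nonnegative combination of these ratios is positive on $\hat E$. We derive a contradiction. By the Hahn--Banach and Riesz theorems, there is a probability measure $\nu$ on $\hat E$ under which each ratio has nonpositive integral. The ratio $G_0/w$ shows that $\nu(E)>0$. The function $(x,y)\mapsto\int_EG_{j,x,y}/w\,d\nu$ is continuous on $\Omega_j$ by bounded convergence. By (T), it is nonpositive for $x>0$ and nonnegative for $x<0$. Hence
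\begin{equation}\label{eq:foc}
\int_EG_{j,0,y}/w\;d\nu=0\qquad\text{for }u<y<u+1,\ j\in\{2,3\}.
\end{equation}

\emph{Step 4: two incompatible rates.} Let
\[
\lambda_j=\frac{t_j}{\kappa_js_j^2}=\frac{2|\alpha|}{\sigma_1+\sigma_j},\qquad K_y(x)=e^{-\lambda_jx}\varphi_{\rho_j^2}(y-x).
\]
Then
\begin{equation}\label{eq:q}
q_j(0,y)=\varphi_{s_j^2}(t_j)\,e^{\lambda_jz-\Delta^2/2s_j^2}K_y(z+\kappa_j\Delta).
\end{equation}
Define a nonzero positive measure $\Lambda_j$ on $\RR$ by
\begin{equation}\label{eq:Lambda}
\int\chi\,d\Lambda_j=\int_E\frac1w\sum_\pi\Delta^2e^{\lambda_jz-\Delta^2/2s_j^2}\int_{-1}^1\chi(z+\kappa_j\Delta\theta)\,d\theta\;d\nu .
\end{equation}
At $\mu=0$ the integrand is read as $12\chi(0)$, in keeping with $\sum_\pi\Delta^2=6|\mu|^2$.

We first check that $\int K_y\,d\Lambda_j<\infty$ for $u<y<u+1$, by showing that the integrand is bounded for large $|\mu|$. The function $K_y$ is unimodal. If its maximum over $\theta$ is at an endpoint, \eqref{eq:q} and \eqref{eq:infty} show that the summand is $o(w)$. Otherwise $|z|\le\kappa_j|\Delta|+C$. Since $\kappa_j<\frac12$, this forces $|\Delta|=a+b$ and $a,b\ge c|\mu|$. The summand is then at most $\exp(-(a+b)^2/2s_2^2+C|\mu|)$, which is again $o(w)$ by \eqref{eq:infty}.

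By \eqref{eq:q} and pairing, \eqref{eq:foc} says that $\int K_y'\,d\Lambda_j=0$. This integral converges absolutely because $\int K_y\,d\Lambda_j$ is finite on an open interval of $y$. Now $K_y(x)$ is proportional to $\varphi_{\rho_j^2}(y-\lambda_j\rho_j^2-x)$. So $\Lambda_j*\varphi_{\rho_j^2}$ is finite with zero derivative on an open interval, and hence constant there. By uniqueness of Laplace transforms, $\Lambda_j$ is a positive multiple of Lebesgue measure.

On the other hand, $d:=\lambda_3-\lambda_2>0$ and $s_3<s_2$. Compare the summands of \eqref{eq:Lambda} for $j=3$, $\chi(x)=\mathbb I\{x\le0\}$ with those for $j=2$, $\chi(x)=e^{-d|x|}$. The former vanish unless $z\le|\Delta|/2$. In that case their ratio to the latter is at most
\[
\exp\Big(d\big(z+|z|+\tfrac12|\Delta|\big)-\tfrac12(s_3^{-2}-s_2^{-2})\Delta^2\Big)\le C,
\]
since $z+|z|\le|\Delta|$. Therefore $\Lambda_3((-\infty,0])\le C\int e^{-d|x|}\,d\Lambda_2(x)<\infty$. This is impossible for a positive multiple of Lebesgue measure. \qed

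\section{Proof for Section~\ref{sec:room}}

In standard units, $[0,1]^k$ becomes $[-L,L]^k$ with $L=\sqrt n/2$. The quantity $R(\alpha)=\sqrt n\,\bR(\cI_\alpha,\mu_n)$ is positive and does not depend on $n$. It therefore suffices to bound the gain at $h$ in standard units. Constants may depend on $k,S,r,\alpha,h$, but not on $n$ or on the algorithm.

For $\alpha>0$, Theorem~\ref{thm:opt} gives $0<1-R(0)/R(\alpha)\le\Gamma\le1$.

\paragraph{Upper bounds for $\alpha\le0$.}
Let $\cA$ be no worse than $\cI$ on $[-L,L]^k$. For $1\le b\le L$, every term in \eqref{eq:ladder} is nonnegative. Choose $b\in(L/r,L]$ of the form $|a|r^j$, and then of the form $r^j$. For large $n$ this gives
\[
G(a)\le\varepsilon\quad\text{and}\quad D(1)\le\varepsilon,\qquad\text{where }\varepsilon=CL^{-1}e^{-tL/(r(r-1))}.
\]
The first inequality settles spikes. For general $h$, note that under $\PP_0$ the variables $e^{Y_i}$ are independent with bounded densities. So some two of them are within $\eta$ of each other with probability at most $C\eta$. By Markov's inequality,
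\[
\PP_0(\cA\ne\cI)\le C\eta+CD(1)/\eta .
\]
Taking $\eta=\sqrt\varepsilon$ and applying Cauchy--Schwarz gives $\PP_{h\circ\pi}(\cA\ne\cI)\le C\varepsilon^{1/4}$ for each $\pi$. The gain at $h$ is thus at most $C\varepsilon^{1/4}$, as claimed.

\paragraph{Lower bound for $\alpha=0$.}
By Theorem~\ref{thm:shrink}, we may use $\cB_{1/3}$. Let $Y_l$ be the indices of $\cB_\theta$ in the original units. Uniformly in $\theta\in[0,1/3]$, the variable $\sqrt n(Y_l-\frac12)$ is Gaussian with mean $h_{\pi(l)}+O(n^{-1/2})$ and variance $n/n_l+O(1/n)$. Substitute $y=\frac12+x/\sqrt n$ in \eqref{eq:deriv}. For $\cB_\theta$ we have $n(u_j-u_i)\to-(r-1)/2$, while for $\cI_\alpha$ we have $\sqrt n(u_j-u_i)=\sqrt r-1$. By dominated convergence,
\[
n\,\partial_\theta\bR(\cB_\theta,\mu_n)\to-\tfrac12(\sqrt r+1)R'(0)
\]
uniformly in $\theta$. Since $k\ge3$, Theorem~\ref{thm:opt} gives $R'(0)>0$. Integrating over $\theta$ yields $\Gamma(0,\mu_n)\ge cn^{-1/2}$.

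\paragraph{Lower bound for $\alpha<0$.}
We return to standard units, in which $s^2=r+1$ and $\tau<1$. Fix $i\in S$ and $j\notin S$. Let $T=Y_j-Y_i$, and let $M$ be the pooled mean of $X_i$ and $X_j$. On the event
\[
0<T<1,\qquad M-t>\max_{l\ne i,j}Y_l,
\]
we have $X_j\ge M$, so $\cI=j$. On this event let $\cA$ output $i$ with probability $\eta(M)$, where $\eta(y)=\min\{1,e^{\lambda(y-L-B)}\}$. In all other cases $\cA$ follows $\cI$. The constants $\lambda$ and $B$ are chosen so that
\[
\lambda\kappa=1+\frac{2(t+1)}{r+1},\qquad B\ge t+1,\qquad e^{B-1}-1\ge2^ke^\lambda .
\]
For any assignment of means in $[-L,L]$, the regret decreases by $\Delta\,N(\Delta)H(z+\kappa\Delta)$, where
\[
N(\Delta)=\int_0^1\varphi_{r+1}(x+t+\Delta)\,dx,\qquad H(x)=\EE\,(\eta W)(x+\tau Z),
\]
and $W(y)=\PP(\max_{l\ne i,j}Y_l<y-t)$.

We claim that $H'\ge\lambda H/2$ on $[-L,L]$. Split $H=H_-+H_+$ according to whether $x+\tau Z$ is below or above $L+B$. Since $W$ is nondecreasing, $H'\ge\lambda H_-$. On $[L+B-1,L+B]$ we have $\eta W\ge e^{-\lambda}2^{-k}$. With $y=L+B-1-x\ge B-1$, the Gaussian tail satisfies $\PP(\tau Z\ge y)\ge e^{B-1}\PP(\tau Z\ge y+1)$. Hence
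\[
H_-\ge e^{-\lambda}2^{-k}\,\PP(y\le\tau Z<y+1)\ge\PP(\tau Z\ge y+1)\ge H_+,
\]
which proves the claim.

For $\Delta>0$, both points $z\pm\kappa\Delta$ lie in $[-L,L]$, so $H(z-\kappa\Delta)\le e^{-\lambda\kappa\Delta}H(z+\kappa\Delta)$. Also $N(-\Delta)\le e^{2(t+1)\Delta/(r+1)}N(\Delta)$. Two paired assignments therefore gain at least
\[
\Delta\,N(\Delta)\,H(z+\kappa\Delta)\,(1-e^{-\Delta})>0
\]
in total, so $\cA$ is no worse than $\cI$ on $[-L,L]^k$. At the fixed nonconstant vector $h$, some assignment has $\Delta>0$. For it, $H(z+\kappa\Delta)\ge ce^{-\lambda L}$, because $\eta\ge e^{-\lambda(L+B)}$ on $[0,\infty)$. Thus $\Gamma(\alpha,\mu_n)\ge ce^{-\lambda\sqrt n/2}$, which completes the proof of Theorem~\ref{thm:room}. \qed

\end{document}
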